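\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\U}{\mathsf U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Rec}{Rec}
\DeclareMathOperator{\Lost}{Lost}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{More layers can trap the Gibbs sampler:\\ burn-in thresholds for Bayesian community recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-block network with $N$ nodes and $T$ layers, the posterior recovers the blocks exactly once the total R\'enyi divergence $I_T$ exceeds $2\log N/N$. We determine whether the Gibbs sampler does so too, when the link probabilities are unknown and the labels are initialised at random. For bounded $T$ it does, down to the same threshold, and its burn-in is $1/I_T$ sweeps up to a logarithmic factor. With many layers its success probability converges instead to the universal constant $\pr(\chi^2_3>1)\approx0.8013$. With the remaining probability it does no better than guessing for $\exp(c\min\{T,\sqrt{NI_T}\})$ sweeps. For layers of logarithmic degree, polynomial-time runs stop being reliable at $T\asymp\log N$. A prior that fixes the order of the two link probabilities removes the trap.

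\medskip\noindent\textbf{MSC2020:} 05C80, 60J22, 62F15, 62H30
\end{abstract}

\section{Introduction}

Bayesian community recovery has two steps: one writes down a posterior distribution on block structures, and one explores it with a Markov chain, commonly a Gibbs sampler in the style of Nowicki and Snijders \cite{NS}. Consistency theorems concern the first step, but the user only sees the output of the second.

Alaluusua and Leskel\"a \cite{AL} studied both steps for the multilayer stochastic block model (SBM). With known link probabilities, they proved that the posterior recovers two blocks exactly when $I_T\ge(2+\delta)\log N/N$. For one layer this is the information-theoretic threshold \cite{ABH,MNS}. They then ran a Gibbs sampler with flat priors on the link probabilities on up to seven identically distributed layers. Accuracy improved with the number of layers, and the results suggested a dependence on the initial values. This raises two questions. Does a randomly initialised sampler attain the threshold? Do further layers always help it?

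Existing guarantees answer neither question, even for one layer. The closest is due to Zhuo and Gao \cite{ZG}, who prove rapid mixing of a Metropolis--Hastings chain down to the exact recovery threshold. They need an initial labelling already correlated with the truth, and near the threshold they raise the posterior to a power. Jerrum and Sorkin \cite{JS} allow a random start, but need a polynomially large signal and a chosen temperature. Liu et al.\ \cite{LMRRW} prove weak recovery by Glauber dynamics at a prescribed high temperature, so the target is not the posterior. Rajaraman and Wu \cite{RW} sharpen this for the spiked Wigner model.

This paper answers both questions for random-scan Gibbs samplers in the symmetric two-block model, with no tempering and no warm start. With few layers the sampler attains the threshold. With many layers it fails in about one run out of five, although the data are more informative.

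\subsection{Notation}
Limits are taken as $N\to\infty$. We write $a\ll b$ for $a=o(b)$, and $a\asymp b$ if both $a/b$ and $b/a$ are bounded. The letters $c,C$ denote positive constants that may change from line to line. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$. The norm $\|\cdot\|$ is the Euclidean or the operator norm. For a measure $\pi$ we write $\pi[f;A]=\int_Af\,d\pi$. The uniform distribution on $\{\pm1\}^N$ is $\U$.

\subsection{Multilayer stochastic block model}
A block structure is a vector $w\in\{\pm1\}^N$. For a pair $e=\{i,j\}$ put $w_e=w_iw_j$. Under $P_{p,q,w}$ the links $X_e^{(t)}$, $1\le t\le T$, are independent Bernoulli variables with mean $p$ if $w_e=1$ and mean $q$ otherwise. The data $X$ are drawn from $P_{p_0,q_0,z}$, and
\[
 I_T=-2T\log\Big(\sqrt{p_0q_0}+\sqrt{(1-p_0)(1-q_0)}\Big).
\]
The overlap of $w$ with the truth is $m=N^{-1}\sum_iw_iz_i$. The relative classification error of $w$ is $(1-|m|)/2$.

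\subsection{Bayesian inference}
The prior on $w$ is $\U$. Independently, $(p,q)$ has either the \emph{flat prior}, uniform on $[0,1]^2$, or the \emph{ordered prior}, uniform on the triangle where $p-q$ has the sign of $p_0-q_0$. Order constraints of this kind appear in \cite{JT}.

The sampler starts from $w\sim\U$. Each step picks a uniformly random node $i$ and redraws $w_i$. The \emph{uncollapsed} sampler first draws $(p,q)$ from its posterior given $w$, and then draws $w_i$ given $(p,q)$ and the other labels. The \emph{collapsed} sampler draws $w_i$ from its posterior given the other labels, with $(p,q)$ integrated out. A \emph{sweep} is $N$ steps. All results hold for both samplers.

\subsection{Large-scale recovery}
All parameters may depend on $N$. Throughout we assume, for a fixed $\delta>0$, that
\begin{equation}\label{eq:A}
\begin{gathered}
 \textstyle\sum_iz_i=O(\sqrt N),\qquad p_0\asymp q_0,\qquad p_0,q_0\le\frac12,\qquad T\le N^{O(1)},\\
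 (2+\delta)\frac{\log N}{N}\le I_T\ll\frac1{\log N}.
\end{gathered}
\end{equation}
Let $\Rec(s)$ be the conditional probability, given $X$, that the state after $s$ sweeps is $z$ or $-z$. Let $\Lost(s)$ be the conditional probability that this state has $|m|\le(NI_T)^{-1/4}$, so that asymptotically half of the nodes are misclassified. Limits of these quantities are in probability.

\section{Burn-in thresholds}

\subsection{Main results}

The first theorem is the main result. Define
\[
 p_\star=\frac{\int_{-\infty}^0\sqrt{1-x}\,e^{x/2}\,dx}{\int_{-\infty}^1\sqrt{1-x}\,e^{x/2}\,dx}=\pr(\chi_3^2>1)\approx0.8013 .
\]

\begin{theorem}\label{thm:many}
There is a constant $c>0$ such that under the flat prior, if $T\to\infty$ and
\[
 \log N\ll sI_T\le\exp\big(c\min\{T,\sqrt{NI_T}\}\big),
\]
then $\Rec(s)\to p_\star$ and $\Lost(s)\to1-p_\star$.
\end{theorem}

The limit does not depend on the density of the layers or on the strength of the signal. It is also the same for almost all data sets, so the outcome of a run is decided by the sampler's own random numbers. The next theorem shows that the failure is caused by the number of layers.

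\begin{theorem}\label{thm:few}
There is a constant $C$ such that under the flat prior, if $T=O(\log N)$, $T\ll\sqrt{NI_T}$, $sI_T\gg e^{CT}\log N$ and $s\le e^N$, then $\Rec(s)\to1$.
\end{theorem}

For bounded $T$, including $T=1$, a superlinear number of sweeps therefore gives exact recovery down to the information-theoretic threshold. When $NI_T\gg\log^2N$, polynomially many sweeps suffice if $T=O(\log N)$ and do not suffice if $T\gg\log N$.

For example, let $p_0=a\log N/N$ and $q_0=b\log N/N$ with $a,b>0$ and $(\sqrt a-\sqrt b)^2>2$. Each layer alone then determines the blocks. Theorems \ref{thm:many} and \ref{thm:few} give, for every fixed $k\ge2$,
\[
 \Rec(N^k)\to\begin{cases}1&\text{if }T\ll\log N,\\ p_\star&\text{if }\log N\ll T\ll N/\log^2N.\end{cases}
\]

The last theorem gives a remedy, and shows that the time scale $1/I_T$ cannot be improved.

\begin{theorem}\label{thm:ordered}
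For any number of layers allowed by \eqref{eq:A}:
\begin{itemize}
\item[(i)] under the ordered prior, $\Rec(s)\to1$ if $sI_T\gg\log N$ and $s\le e^N$;
\item[(ii)] under either prior, $\Lost(s)\to1$ if $sI_T\to0$.
\end{itemize}
\end{theorem}

\section{Behaviour of the sampler}

This section is an informal guide and is not used in the proofs. While the labels are uninformative, the fitted contrast $p-q$ is small. It acts as an inverse temperature that the sampler moves by itself, much as in simulated tempering \cite{MP}. Rescale it to a variable $x$, so that the labels begin to align with $z$ when $x$ exceeds $1$. On bounded intervals below $1$, the posterior density of $x$ is asymptotically proportional to
\begin{equation}\label{eq:zeta}
 \zeta_T(x)=\frac1{\sqrt{1-x}}\exp\Big(-\frac x2-\frac{x^2}{4T}\Big).
\end{equation}
The function $\zeta_1$ is familiar from the second moment computation in \cite{MNS2}. Near zero,
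\[
 \log\zeta_T(x)=\Big(1-\frac1T\Big)\frac{x^2}4+\sum_{k\ge3}\frac{x^k}{2k},
\]
where the $k$th term comes from cycles of length $k$. The quadratic term comes from pairs that are linked in two different layers. Such pairs are evidence that $p\ne q$, but say nothing about the sign of $p-q$. Accordingly $\zeta_1$ is increasing, whereas for $T\ge2$ there is a spurious mode at $x=1-T$, of height about $e^{T/4}$.

On the time scale $1/I_T$, the variable $x$ behaves like a diffusion started at $0$ with invariant density $\zeta_T$. For $T=\infty$ this diffusion reaches $1$ with probability $p_\star$, and otherwise drifts to $-\infty$.

\section{Final remarks}

A user who does not know the sign of $p_0-q_0$ gains more from restarts than from a longer run: in Theorem \ref{thm:many}, $k$ independent runs all fail with limiting probability $(1-p_\star)^k$. The sampler simulated in \cite{AL} also has a separate link probability for each block and random block proportions. Our proofs do not cover these additions, systematic scans, unequal blocks, or more than two blocks. We expect that the factor $\log N$ in the upper bounds on the burn-in can be removed.

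\section{Proofs}

Statements about the data are understood to hold with probability tending to one. The symbols $\pr,\E$ refer to the data, and $\mathrm P,\mathrm E$ to the sampler given the data.

\subsection{Preliminary estimates}

Put
\[
 \rho=\frac{p_0+q_0}2,\quad\Delta=\frac{p_0-q_0}2,\quad v=\rho(1-\rho),\quad d=NTv,\quad\lambda=\sqrt{\frac{NT\Delta^2}v},\quad\sigma^2=\frac{\lambda^2}N.
\]
By \eqref{eq:A} we have $\sigma^2\asymp I_T$, $c\log N\le\lambda^2\ll N/\log N$, $\lambda^2\le4d$ and $1/\rho\le N^{C}$. Let $S_e=\sum_tX_e^{(t)}$. Define symmetric matrices $Y,W$ with zero diagonal by
\[
 Y_e=\frac{\lambda(S_e-T\rho)}{NT\Delta},\qquad Y=W+\frac\lambda N(zz^\top-I),
\]
so that $W_e=\pm(S_e-\E S_e)/\sqrt d$. For a labelling $w$ put
\[
 \mu=\lambda|m|,\qquad\bar w=\frac1N\sum_iw_i,\qquad\omega=\frac{N\bar w^2-1}{N-1},\qquad y=\frac{\lambda\,w^\top Yw}{N-1}.
\]

We use linear coordinates $\theta=(\alpha,x)$ for the link probabilities:
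\[
 \beta=x/\lambda,\qquad r=\rho+\Delta\alpha/\lambda,\qquad\kappa=\Delta\beta/\lambda,\qquad p=r+\kappa,\qquad q=r-\kappa.
\]
The support of the prior has area at most $N^C$ in these coordinates, and the ordered prior is the restriction to $x\ge0$. Let $P_r$ be the law with all link probabilities equal to $r$. Then $P_{p,q,w}(X)=P_r(X)L_\theta(w)$, where
\[
 L_\theta(w)=\prod_{e,t}(1+\kappa w_e\xi_{e,t}),\qquad\xi_{e,t}=\frac{X_e^{(t)}-r}{r(1-r)}.
\]
Let $\nu$ be the law of $\alpha$ when $r$ has density proportional to $P_r(X)$. The posterior is a multiple of the measure
\[
 \pi(w,d\theta)=2^{-N}L_\theta(w)\,\nu(d\alpha)\,dx
\]
on the support of the prior. We do not normalise $\pi$. Write $Z=Z(\theta)=\U L_\theta$, and write $\av\cdot_\theta$ for the conditional law of $w$ given $\theta$. At $x=0$ we have $Z=1$ and $\av\cdot_\theta=\U$.

\begin{lemma}\label{lem:data}
(i) For each $k$ there is $C$ with $\pr(\|W\|>C)\le N^{-k}$. Also $\sum_{ij}W_{ij}^2=(1+o(1))N$.

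(ii) On $[-1,1]$ the density of $\nu$ is at most $O_P(1)\sqrt Ne^{-cN\alpha^2}$, and $\nu(|\alpha|\le1/\lambda)\to1$.

(iii) Put $\hat x=y/(1-\omega^2)$ for the flat prior and $\hat x=y_+/(1-\omega^2)$ for the ordered prior. Uniformly over $w$ with $|\bar w|\le\frac12$, a draw from $\pi(d\theta\mid w)$ satisfies
\begin{equation}\label{eq:typ}
 x=\hat x+o(1),\qquad\lambda\alpha=-\omega\hat x+o(1),\qquad p\asymp q\asymp\rho,\qquad p,q\le\tfrac23,
\end{equation}
except with negligible probability. We call such $\theta$ \emph{typical} for $w$.
\end{lemma}

\begin{proof}
(i) A symmetric matrix with independent centred entries bounded by $a$, and with row sums of variances at most $b^2$, has norm above $4b+u$ with probability at most $Ne^{-cu^2/a^2}$ \cite[Corollary 3.12 and Remark 3.13]{BvH}. With probability $1-N^{-k}$, all $|S_e-\E S_e|$ are at most $C_k\sqrt{d/\log N}$. This follows from $\pr(S_e\ge j)\le(Cd/N)^j$ if $d\le\sqrt N$, and from Bernstein's inequality otherwise. Truncation at this level gives the first claim. The second follows from Chebyshev's inequality and $\Delta^2/v\to0$.

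(ii) The density of $\nu$ is log-concave, with mode $\alpha_0=\one^\top Y\one/(N-1)=O_P(N^{-1/2})$. Its logarithm has curvature of order $N$ on bounded sets.

(iii) The log-likelihood is concave in $(\alpha,\beta)$. It is maximised at the empirical link frequencies, that is, where
\[
 \alpha+\omega\beta=\alpha_0,\qquad\omega\alpha+\beta=y/\lambda.
\]
By (i), these frequencies lie within $C|\Delta|/\lambda$ of the interval between $p_0$ and $q_0$. If this point has $\beta<0$, the maximiser under the ordered prior is $(\alpha_0,0)$. In the unit ball around the maximiser, the log-likelihood is $N^C$-Lipschitz and has curvature at least $cN$. So the conditional probability of lying at distance more than $\epsilon/\lambda$ from the maximiser is at most $N^C\exp(-c\epsilon^2/\sigma^2)$. This is negligible if $\epsilon\to0$ slowly enough. Finally, $\lambda\alpha_0\to0$.
\end{proof}

Fix a large constant $R\ge8$, to be chosen in Lemma \ref{lem:finish}, and define the uninformative region
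\[
 D=\{w:\mu<R,\ |\bar w|<\tfrac12\}.
\]
For all $w$ we have $y=\mu^2+O(\lambda)$. Hence parameters typical for some $w\in D$ lie in a set $\Theta=\{|\alpha|,|\beta|\le C_1\}$, with $C_1\ge1$.

Write $\psi(\alpha)=v/(r(1-r))$, which is $1+O(1/\lambda)$ on bounded sets. The law $\av\cdot_\theta$ is an Ising measure, proportional to $\exp(\frac12w^\top Jw)$, with
\begin{equation}\label{eq:J}
 J_e=\frac12\int_q^p\frac{S_e-Tu}{u(1-u)}\,du=\frac12\int_{\alpha-\beta}^{\alpha+\beta}\Big(Y_e-\frac aN\Big)\psi(a)\,da .
\end{equation}
On $\Theta$ it follows that
\begin{equation}\label{eq:Jnorm}
 \Big\|J-\frac xNzz^\top\Big\|\le C|\beta|,\qquad\text{and hence}\qquad\max_i\sum_jJ_{ij}^2\le C\beta^2 .
\end{equation}
Direct computation also gives, on $\Theta$,
\begin{equation}\label{eq:lin}
 \kappa\sum_{e,t}w_e\xi_{e,t}=\psi(\alpha)\frac{N-1}{2\lambda^2}\,x(y-\lambda\alpha\omega),\qquad\kappa^2\sum_{e,t}\xi_{e,t}^2\asymp\frac{x^2}{\sigma^2},\qquad|\kappa\xi_{e,t}|\le\frac{C|\beta|}{\sqrt d}.
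\end{equation}

\subsection{Dirichlet forms}

For an Ising measure, possibly with an external field, let $P_i$ and $\Var_i$ be the conditional mean and variance given all labels except $w_i$. Put $g_i=P_iw_i$. Let $\partial_if$ be half the difference of the values of $f$ at $w_i=1$ and $w_i=-1$, and define
\[
 \cD(f)=\sum_i\av{\Var_if}=\sum_i\av{(1-g_i^2)(\partial_if)^2}.
\]

Both samplers are reversible for the marginal $\pi(w)$. If $P$ is the transition matrix of one step, the Dirichlet form per sweep is
\[
 \cE(f)=N\pi[f(I-P)f]=\sum_{\{w,w'\}}\mathsf c(w,w')(f(w)-f(w'))^2,
\]
where the sum is over neighbouring labellings. The collapsed sampler has $\mathsf c=\pi(w)\pi(w')/(\pi(w)+\pi(w'))$. For the uncollapsed sampler, this expression is formed for each $\theta$ and then integrated, which gives a smaller value by concavity. In both cases
\begin{equation}\label{eq:form}
 \cE(f)\ge\iint\cD_\theta(f)\,Z\,d\nu\,dx,\qquad\mathsf c(w,w')\le\min\Big\{\pi(w),\pi(w'),\frac{\pi(w)+\pi(w')}4\Big\}.
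\end{equation}

The next lemma is a version of the two-spin Bakry--\'Emery bound of Wang \cite{Wang}; see also \cite{BLO,GSZ}. We include a proof of the form we need.

\begin{lemma}\label{lem:gap}
An Ising measure with couplings $|J_{ij}|\le1$ and any external field satisfies
$\cD(f)\ge\big(1-\lambda_{\max}(J)-C\max_i\sum_jJ_{ij}^2\big)\Var f$.
\end{lemma}

\begin{proof}
Put $Q_i=I-P_i$, $\tilde w_i=w_i-g_i$ and $a_i=P_i(\tilde w_if)$, so that $a_i^2\le\Var_if$. Fix $i\ne j$, and let $E$ be the expectation given the other labels. Let $V_i,V_j$ and $\varrho$ be the conditional variances and correlation of $w_i,w_j$. The slope of $g_i$ in $w_j$ is $J_{ij}V_i(1+O(J_{ij}))$, so $\varrho=J_{ij}\sqrt{V_iV_j}(1+O(J_{ij}))$.

Both $Q_i$ and $Q_j$ annihilate constants and fix the functions orthogonal to $1,w_i,w_j$. On the remaining plane they project onto $\tilde w_i$ and $\tilde w_j$. We have $E\tilde w_i^2=V_i(1-\varrho^2)$ and $E\tilde w_i\tilde w_j=-\varrho(1-\varrho^2)\sqrt{V_iV_j}$. Therefore
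\[
 E[Q_if\,Q_jf]\ge-\frac{\varrho\,Ea_i\,Ea_j}{(1-\varrho^2)\sqrt{V_iV_j}}\ge-J_{ij}E[a_ia_j]-CJ_{ij}^2E[a_i^2+a_j^2].
\]
The last step uses that $a_i$ is a function of $w_j$ and $a_j$ is a function of $w_i$, so their correlation is at most $|\varrho|$ in absolute value. Summing over $i,j$ shows that $\av{(\sum_iQ_if)^2}$ is at least the stated factor times $\cD(f)$. Apply this to the eigenfunctions of $\sum_iQ_i$.
\end{proof}

To pass the critical point $x=1$ we condition on a noisy observation of the overlap. This is the Hubbard--Stratonovich device used in \cite{LMRRW,RW}. Given $w$, let $h$ be normal with mean $2m$ and variance $2/N$, and let $\varphi_h(w)$ be its density. Put $Z_h=\U[\varphi_hL_\theta]$. The law $\av\cdot_{\theta,h}$ of $w$ given $(\theta,h)$ has couplings $J_e-2z_e/N$ and field $hz$. Conditioning reduces expected variances, so
\begin{equation}\label{eq:HS}
 \int\cD_{\theta,h}(f)Z_h\,dh\le\cD_\theta(f)Z .
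\end{equation}

Let $\beta_0>0$ be a small constant. We use two families of measures, both with $|\alpha|\le1$:
\begin{itemize}
\item[(S1)] $\av\cdot_\theta$ with $-\beta_0\lambda\le x\le1-\epsilon$, for a fixed $\epsilon>0$;
\item[(S2)] $\av\cdot_{\theta,h}$ with $-1\le x\le2$ and $|h|\le3R/\lambda$.
\end{itemize}
In bounds stated for both families, read $h=0$ for (S1). There the constants depend on $\epsilon$ only when $x>0$. In both families,
\begin{equation}\label{eq:poin}
 \Var f\le C\cD(f),\qquad\|\Cov(w)\|\le C,\qquad\|\av w\|^2\le CNh^2 .
\end{equation}
The first bound is Lemma \ref{lem:gap} with \eqref{eq:Jnorm}, and the second is its linear case. The third holds because $\av w=0$ at $h=0$ and $\partial_h\av w=\Cov(w)z$. In particular, $\av{Nm^2}$ and $\av{N\bar w^2}$ are at most $C(1+Nh^2)$.

\begin{lemma}\label{lem:der}
In (S1) and (S2), every function $f(w)$ satisfies $\sigma^2(\partial_x\av f)^2\le C\cD(f)$. In (S1), uniformly for bounded $x$,
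\[
 4\sigma^2(\partial_x\av f)^2\le(1+o(1))\cD(f),\qquad\av{\|Yw\|^2}=(1+o(1))N,\qquad\av{\|g\|^2}\le C\beta^2N.
\]
\end{lemma}

\begin{proof}
Let $H=\frac12w^\top Ww$. By \eqref{eq:J}, there are coefficients not depending on $w$ such that
\[
 \partial_x\av f=\Cov\Big(f,\ \frac{1+o(1)}\lambda H+O(1)Nm^2+O(1)N\bar w^2\Big).
\]
By \eqref{eq:poin}, $\Var H\le CN$, and the variances of $Nm^2$ and $N\bar w^2$ are at most $C(1+Nh^2)\le C/\sigma^2$. This gives the first claim.

Now let $x$ be bounded in (S1). Since $g=\tanh(Jw)$, \eqref{eq:Jnorm} gives $\av{\|g\|^2}\le C\beta^2N=o(N)$. If $O$ is the off-diagonal part of $W^2$, then $\av{w^\top Ow}=\av{g^\top Ow}=o(N)$. Hence $\av{\|Ww\|^2}=(1+o(1))N$. The same holds for $Y$, since $\av{\|(Y-W)w\|^2}\le C\lambda^2$.

Put $H'=g^\top Ww$. Then $\sum_iQ_iH=2H-H'$, so
\[
 2|\Cov(f,H)|\le\sqrt{\cD(f)\cD(H)}+|\Cov(f,H')|,\qquad\cD(H)\le(1+o(1))N.
\]
It remains to show that $\Var H'=o(N)$. Let $a_i=(1-g_i^2)(Ww)_i$. A Taylor expansion of $\tanh$ gives
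\[
 |\partial_jH'|\le|(Wg)_j|+|(Ja)_j|+C\sum_iJ_{ij}^2|(Ww)_i|+C\sum_i|J_{ij}W_{ij}|.
\]
As vectors indexed by $j$, the first term has norm at most $C\|g\|$, and the last two have norm at most $C|\beta|\sqrt N$. The second has norm at most
\[
 C|\beta|\sqrt N+CN^{-1/2}|z^\top a|\le C|\beta|\sqrt N+CN^{-1/2}|z^\top Ww|+C\|g\|.
\]
Since $\av{(z^\top Ww)^2}\le CN$, we get $\cD(H')=o(N)$. Now apply \eqref{eq:poin}.
\end{proof}

\subsection{The marginal likelihood}

By independence, $\E L_\theta(w)=\prod_e\big(1+\psi(\alpha)w_e(xz_e-\alpha\beta)/(NT)\big)^T$. So, uniformly on $\Theta$,
\begin{equation}\label{eq:ann}
 \log\E L_\theta(w)=\frac{\psi(\alpha)x}2\Big[(Nm^2-1)-\frac\alpha\lambda(N\bar w^2-1)\Big]-(1+o(1))\frac{x^2}{4T}.
\end{equation}
Under $\U$, the variables $\sqrt Nm$ and $\sqrt N\bar w$ are $1$-subgaussian and asymptotically standard normal. Hence $\E Z=(1+o(1))\zeta_T(x)$, uniformly for $|\alpha|\le1$ and $x$ in compact subsets of $(-\infty,1)$. In (S1) with $x\le0$ we also get
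\begin{equation}\label{eq:annb}
 c\,e^{|x|/4-x^2/(3T)}\le\E Z\le Ce^{|x|/2-x^2/(5T)}.
\end{equation}
The lower bound comes from the labellings with $Nm^2\le\frac12$ and $N\bar w^2\le10$.

To compare $Z$ with $\E Z$, we adapt the martingale method of Comets and Neveu \cite{CN} to binary data.

\begin{lemma}\label{lem:fluct}
On an enlarged probability space there is an event $\mathcal G$ with $\pr(\mathcal G)\to1$ such that, for $1\le|k|\le2\lambda/|\beta|$,
\[
 \E[(Z/\E Z)^k;\mathcal G]\le\exp\big(Ck^2\beta^2(1+Nh^4)\big)
\]
in (S1). The same bound holds for $Z_h$ in (S2).
\end{lemma}

\begin{proof}
Let $p_e=\E X_e^{(t)}$. Reveal each present link at an independent uniform time in $[0,1]$, and let $X(u)$ and $W(u)$ be the conditional means of $X$ and $W$ at time $u$. An entry of $X(u)$ equals $(1-u)p_e/(1-up_e)$ until it jumps to $1$, which happens at rate at most $2p_e$. Since $Z$ is affine in each entry, substituting $X(u)$ for $X$ gives a positive martingale $M_u$ with $M_0=\E Z$ and $M_1=Z$. Let $\mathcal G=\{\sup_u\|W(u)\|\le C+1\}$. Doob's inequality and Lemma \ref{lem:data}(i) give $\pr(\mathcal G^c)\le\E(\|W\|-C)_+\to0$. Stop the process when this norm bound fails.

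Before conditioning on $h$, the couplings at time $u$ are $J_e(u)=\sum_t\operatorname{artanh}(\kappa\xi_{e,t}(u))$. Each summand takes two values, so it is affine in $X_e^{(t)}(u)$. Its slope is $O(\beta/\sqrt d)$ and depends on $e$ only through $z_e$. Therefore
\begin{align*}
 J(u)-\E J(u)&=O(\beta)W(u)+O(\beta)\diag(z)W(u)\diag(z),\\
 \E J_e(u)&=\psi(\alpha)(xz_e-\alpha\beta)/N+O(|\beta|^3/N).
\end{align*}
Thus \eqref{eq:Jnorm} and \eqref{eq:poin} hold until the stopping time. In particular $\sum_e\av{w_e}^2\le C(N+N^2h^4)$ for the measure at time $u$.

Before its jump, $\xi_{e,t}(u)$ is bounded. The jump therefore multiplies $M_u$ by $1+a_{e,t}$, where $|a_{e,t}|\le C|\beta|d^{-1/2}(|\av{w_e}|+|\kappa|)$ and $\kappa^2\le1/N$. It follows that
\[
 \sum_{e,t}2p_ea_{e,t}^2\le C\beta^2(1+Nh^4).
\]
Also $|ka_{e,t}|\le C$, so $(1+a)^k-1-ka\le Ck^2a^2$ for these jumps. By It\^o's formula, the stopped process $M_u^k\exp(-Ck^2\beta^2(1+Nh^4)u)$ is a supermartingale.
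\end{proof}

We record the consequences. Taking $k=\pm2$ shows that $\E[(Z/\E Z-\E Z/Z)^2;\mathcal G]\to0$ for bounded $x$ in (S1). By Lemma \ref{lem:data}(ii) and Fubini's theorem, for each compact interval $I\subset(-\infty,1)$,
\begin{equation}\label{eq:conv}
 \int_I\int_{-1}^1|Z^{\pm1}-\zeta_T^{\pm1}|\,d\nu\,dx=o_P(1).
\end{equation}
Put $\Lambda=\min\{T/4,\beta_0\lambda\}$. Taking $k=-1$ and using \eqref{eq:annb} gives, with constants independent of $K\in[0,\Lambda]$,
\begin{equation}\label{eq:tail}
 \int_{-\Lambda}^{-K}\int_{-1}^1Z^{-1}\,d\nu\,dx=O_P(e^{-K/6}).
\end{equation}
Finally, for a given $1\le K\le\beta_0\lambda/2$, we have the uniform bounds
\begin{align}
 |\log(Z_h/\E Z_h)|&\le C(1+Nh^4)&&\text{throughout (S2)},\label{eq:unifh}\\
 |\log Z|&\le C(K+K^2/T)&&\text{for }-2K\le x\le\tfrac12,\ |\alpha|\le1.\label{eq:unif}
\end{align}
Indeed, take $k=\pm\lambda^2$ and $k=\pm\lambda^2/K$ respectively. At a fixed parameter, each bound then fails on $\mathcal G$ with probability at most $e^{-C'\lambda^2}$, where $C'$ grows with $C$. The functions involved are $N^{O(1)}$-Lipschitz and $\lambda^2\ge c\log N$, so a union bound over a grid applies.

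\begin{lemma}\label{lem:mono}
In (S2), with $\alpha,h$ fixed and $0\le x\le x'\le2$, we have $Z_h(x)\le Ce^{-cNh^2(x'-x)}Z_h(x')$.
\end{lemma}

\begin{proof}
Let $\av\cdot_0$ be the measure at time $u=0$ in the preceding proof. It satisfies \eqref{eq:poin}. Under it, $z_ig_i=\tanh(h+O(|m|+|\bar w|/\lambda+1/N))$. Since $\av m_0=N^{-1}\sum_i\av{z_ig_i}_0$, we get
\[
 h^2\le C\av{m^2}_0+C(h^2+1/N)/\lambda^2,
\]
and so $\av{Nm^2}_0\ge cNh^2-1$. Differentiating the product formula for $\E L_\theta$ gives
\[
 \partial_x\log\E Z_h=\frac{\psi(\alpha)}2\Big\langle Nm^2-\frac\alpha\lambda N\bar w^2\Big\rangle_0+O(1)\ge cNh^2-C.
\]
If $Nh^4\le1$, the claim now follows from \eqref{eq:unifh}.

If $Nh^4>1$, put $\Phi=\log Z_h$ and $a=\lambda h^2=o(1)$. By \eqref{eq:lin}, $\Phi''\ge\av{\partial_x^2\log L_\theta}\ge-C/\sigma^2$. Hence for $0\le x\le2$,
\[
 \Phi'(x)\ge\frac{\Phi(x)-\Phi(x-a)}a-\frac{Ca}{\sigma^2}\ge cNh^2-C-\frac{CNh^4}a-\frac{Ca}{\sigma^2}.
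\]
The last two terms are $O(Nh^2/\lambda)$, so $\Phi'\ge cNh^2/2$.
\end{proof}

\subsection{Upper bounds on posterior mass}

For the flat prior, let $1\le K\le\beta_0\lambda/2$ and $\Omega=\{w\in D:y>-K\}$. For the ordered prior, let $K=1$ and $\Omega=D$. A parameter typical for $w\in\Omega$ has $x\ge-2K$ and $1+x_+\asymp1+y_+$. Define the weight $V=(1+y_+)(1+Nm^2)$ and the exceptional set $F=F_1\cup F_2$, where
\[
 F_1=\{|\bar w|\le\tfrac12,\ \mu\ge R/2,\ y\le\mu/4\},\qquad F_2=\{w\in D:|\bar w|\ge\lambda^{-1/4}\}.
\]

\begin{lemma}\label{lem:mass}
We have $\U\le N^C\pi$ and $\pi[e^{-CV};\Omega]\le N^Ce^{CK}$, and $\pi(F)$ is negligible. The probability that the sampler visits $F$ within polynomially many steps tends to zero.
\end{lemma}

\begin{proof}
The first bound holds because $L_\theta\ge\frac12$ for $|\alpha|\le1$ and $0\le x\le N^{-C}$. By stationarity of $\pi$, it persists for the law of the sampler at all times. So the last claim follows from the bound on $\pi(F)$.

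For the other claims we may restrict to typical $\theta$, at the cost of a factor $2$. Then $\lambda|\alpha|\le|x|+1$. Since $\int_0^1P_r(X)\,dr\ge N^{-C}P_\rho(X)$, we have
\[
 L_\theta(w)\,\nu(d\alpha)\le N^C\frac{P_{p,q,w}(X)}{P_\rho(X)}\,d\alpha .
\]
For fixed $\theta$ with $\lambda|\alpha|\le|x|+1$, the bound $\sum_ez_e=O(N)$ gives
\begin{equation}\label{eq:first}
 \E\frac{P_{p,q,w}(X)}{P_\rho(X)}=\prod_e\Big(1+\frac{(\lambda\alpha+xw_e)z_e}{NT}\Big)^T\le\exp\Big(\frac x2Nm^2+C|x|+C\Big).
\end{equation}
For $x\ge-2K$, the right side is at most $\exp(CK+Cx_+(1+Nm^2))$. Typical parameters satisfy $x_+(1+Nm^2)\le2V$. Markov's inequality therefore gives the bound on $\Omega$.

For $w\in F_2$ and $\theta\in\Theta$, the right side of \eqref{eq:first} is at most $e^{CN/\lambda}$, while $\U(F_2)\le2e^{-N/(2\sqrt\lambda)}$. For $\mu\ge R/2$ and $x\le0$ it is bounded, while $\U(\mu\ge R/2)$ is negligible. It remains to treat $w\in F_1$ with a typical $x>0$. Then $x\le\mu/2$ and $\lambda|\alpha|\le\mu/4$, so \eqref{eq:lin} gives $\log L_\theta(w)\le Nm^2/4$. This part contributes at most $\lambda\,\U[e^{Nm^2/4};\mu\ge R/2]$, which is negligible.
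\end{proof}

\subsection{Leaving the uninformative region}

We first show that $D$ is unstable for every $x>1$. This needs no high-temperature assumption.

\begin{lemma}\label{lem:unst}
If $\theta\in\Theta$, $x\ge1+\epsilon$ and $f$ vanishes outside $D$, then $x\av{f^2}_\theta\le C_\epsilon\cD_\theta(f)$.
\end{lemma}

\begin{proof}
On a two-point space, $|P_i[(w_i-g_i)f^2]|\le2\sqrt{\Var_if\cdot P_if^2}$. So for any functions $\phi_i$ not depending on $w_i$,
\begin{equation}\label{eq:vec}
 \cD_\theta(f)\ge\Big\langle f^2\sum_i\big[(g_i-w_i)\phi_i-\phi_i^2\big]\Big\rangle_\theta .
\end{equation}
Take $\phi_i=z_iP_iA/(2N)$, where $A=\sum_jz_j(g_j-w_j)$. Since $P_iA=A-(w_i-g_i)\partial_iA$, the sum in \eqref{eq:vec} is at least
\begin{equation}\label{eq:vec2}
 \frac1{2N}\sum_i(w_i-g_i)^2z_i\partial_iA-\frac2{N^2}\sum_i(\partial_iA)^2 .
\end{equation}

Put $\chi=1-\|g\|^2/N$. From $\partial_ig_j=(1-g_j^2)J_{ij}+O(J_{ij}^2)$ and \eqref{eq:Jnorm},
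\[
 z_i\partial_iA=x\chi-1+a_i,\qquad\|a\|\le C\beta\sqrt N.
\]
On $D$ we have $\|Jw\|\le C\beta\sqrt N$, so at least half of the coordinates of $Jw$ are bounded. Hence $\sum_i(w_i-g_i)^2\ge cN$ and $\chi\ge\max\{c,1-C\beta^2\}$. Treating $x\le\sqrt\lambda$ and $x>\sqrt\lambda$ separately gives $x\chi-1\ge c_\epsilon x$. So \eqref{eq:vec2} is at least $c_\epsilon x-Cx/\lambda-Cx^2/N\ge c_\epsilon x/2$ on $D$.
\end{proof}

Below, $\Gamma$ denotes a quantity of the form $\exp(C(K+K^2/T))$.

\begin{lemma}\label{lem:hardy}
(i) If $f\ge0$ vanishes outside $D$, then for $0\le x\le1$ and fixed $0<\epsilon\le\frac12$,
\[
 \sigma^2\int_{-1}^1\av f_\theta^2\,Z\,d\nu\le\big(C(1-x+2\epsilon)+o(1)\big)\cE(f),
\]
with $C$ independent of $\epsilon$.

(ii) If $f$ vanishes outside $\Omega$, then $\sigma^2\pi[Vf^2]\le\Gamma\cE(f)$.
\end{lemma}

\begin{proof}
Fix $\alpha,h$ as in (S2) and put $\bar f(x)=\av f_{\theta,h}$. For $x\le x'$,
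\begin{equation}\label{eq:1d}
 \bar f(x)^2\le2\bar f(x')^2+2(x'-x)\int_x^{x'}\bar f'(u)^2\,du .
\end{equation}
For $w\in D$, the event $\{|m|\le|h|\le3R/\lambda\}$ has conditional probability at least $\frac13$. Integrals in $h$ below are over $|h|\le3R/\lambda$.

(i) By Cauchy--Schwarz, $\av f_\theta^2Z\le9\int\bar f(x)^2Z_h\,dh$. Multiply \eqref{eq:1d} by $Z_h(x)$ and use Lemma \ref{lem:mono} to move this weight to $x'$ and $u$. Average over $x'\in[1+\epsilon,1+2\epsilon]$ and integrate over $h,\alpha$. The first term contributes at most $C_\epsilon\cE(f)$, by Lemma \ref{lem:unst}. The second contributes at most $C(1-x+2\epsilon)\sigma^{-2}\cE(f)$, by Lemma \ref{lem:der}, \eqref{eq:HS} and \eqref{eq:form}.

(ii) We may restrict to typical $\theta$, and we split according to $x$. For $x\ge\frac32$ we have $\sigma^2V\le Cx$, and Lemma \ref{lem:unst} applies. In the other ranges, $|\alpha|\le1$ and $V\le C(1+Nm^2)$.

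For $0\le x\le\frac32$, multiply \eqref{eq:1d} by $Z_h(x)$, integrate over $x$, and average over $x'\in[\frac32,2]$. The exponential factor in Lemma \ref{lem:mono} gives
\[
 (1+Nh^2)\int_0^{3/2}\bar f^2Z_h\,dx\le C\int_{3/2}^2\bar f^2Z_h\,dx+C\int_0^2\bar f'^2Z_h\,dx .
\]
As in (i), the right side integrates over $h,\alpha$ to at most $C\sigma^{-2}\cE(f)$. This settles the range, because \eqref{eq:poin} gives
\[
 \av{(1+Nm^2)f^2}_\theta Z\le3\int(1+Nh^2)\big(\bar f^2+C\cD_{\theta,h}(f)\big)Z_h\,dh,
\]
and $1+Nh^2\le C\sigma^{-2}$.

For $-2K\le x\le0$, use \eqref{eq:poin} and $Nm^2\le C\sigma^{-2}$ on $D$ to get
\[
 \av{(1+Nm^2)f^2}_\theta\le C\av f_\theta^2+C\sigma^{-2}\cD_\theta(f).
\]
Apply \eqref{eq:1d} to $\av f_\theta$, averaging over $x'\in[0,\frac12]$. By \eqref{eq:unif},
\[
 \int_{-2K}^0\av f_\theta^2Z\,dx\le\Gamma\int_0^{1/2}\av f_\theta^2Z\,dx+\Gamma\int_{-2K}^{1/2}(\partial_x\av f_\theta)^2Z\,dx .
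\]
The previous range bounds the first term, and Lemma \ref{lem:der} bounds the second.
\end{proof}

Let $\tau_A$ be the exit time from $A$, measured in sweeps. We bound $\tau_\Omega$ through the level sets of the Green function, in the spirit of \cite{BK}.

\begin{lemma}\label{lem:exit}
If $\Gamma\le N^{O(1)}$, then $\mathrm E\tau_\Omega=O(\Gamma\sigma^{-2}\log N)$.
\end{lemma}

\begin{proof}
Let $N\pi(w)G(w)$ be the expected number of visits to $w$ before $\tau_\Omega$. Then $\mathrm E\tau_\Omega=\pi[G]$, and $\cE(G,f)=\U f$ for $f$ vanishing outside $\Omega$. Lemmas \ref{lem:hardy} and \ref{lem:mass} give $\pi[G^2]\le\Gamma\sigma^{-2}\U G\le N^C\pi[G^2]^{1/2}$. Hence $\pi[G;G>N^{2C}]\le1$.

For $a>0$ we have $\cE(G\wedge a)\le\cE(G,G\wedge a)\le a$. Put $A_j=\{e^{-j}<G\le e^{1-j}\}$. Lemma \ref{lem:hardy}(ii), applied to $G\wedge e^{-j}$, gives
\[
 \pi[VG;A_j]\le e\Gamma\sigma^{-2}.
\]
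So the levels $|j|\le C'\log N$ contribute $O(\Gamma\sigma^{-2}\log N)$. For $j>C'\log N$, split $A_j$ according to whether $V\ge cj$. The part with $V\ge cj$ contributes at most $C\Gamma\sigma^{-2}/j$, and is empty for $j>N^3$. By Lemma \ref{lem:mass}, the other part contributes at most $N^Ce^{-j/2}$ if $c$ is small. Summing over $j$ proves the claim.
\end{proof}

\subsection{From weak correlation to exact recovery}

\begin{lemma}\label{lem:finish}
If $R$ is large enough, $s_1\le N^{O(1)}$ and $s_1+4\log N\le s\le e^N$, then $\Rec(s)\ge\mathrm P(\tau_D\le s_1)-o(1)$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $R$. By Lemma \ref{lem:mass}, we may assume that the sampler starts in $D$ and avoids $F$ for $s_1+1$ sweeps. It then leaves $D$ with $\bar w=o(1)$ and $\mu\ge R$. By symmetry let $m>0$.

For both samplers, the update of node $i$ is a mixture of Ising updates. Up to negligible probability, their parameter $\theta$ is typical for $w$ or for $w$ with $w_i$ flipped. By \eqref{eq:J}, $J_e=b(Y_e-a/N)$ with $b\asymp\beta$ and $|a|\le|\alpha|+|\beta|$.

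\emph{Step 1: a macroscopic overlap.} Suppose that $|\bar w|\le\frac13$, $\mu\ge R/2$ and $w\notin F$. Then $y>\mu/4$, and one flip changes $y$ by $O(\sigma\mu)=o(y)$. So \eqref{eq:typ} gives $b\asymp y/\lambda$ and $|a|\le\frac43\lambda m^2+C$. Consequently
\begin{equation}\label{eq:field}
 z_i(Jw)_i\ge b(\mu/2-\ell_i),\qquad\ell_i=|(Ww)_i|+C,\qquad\sum_i\ell_i^2\le CN.
\end{equation}
If $\ell_i\le\mu/4$, then $z_ig_i\ge c\min\{1,ym\}$. There are at most $CN/\mu^2$ other nodes, and they have $z_ig_i\ge-C\min\{1,ym\}\ell_i^2/\mu^2$. For large $R$, the drift of $\mu$ per sweep is therefore at least $c\min\{\lambda,\mu^2\}-\mu$. This exceeds $\frac c2\min\{\lambda,\mu^2\}$ as long as $m\le m_1$, where $m_1$ is a small constant.

Over one sweep, the martingale part of $\mu$ has variance $O(\sigma^2)$, so it stays below $1$ in absolute value with probability $1-o(1)$. Adding the times needed to double $\mu$, we find that $m$ reaches $m_1$ within $C(1/R+m_1)+o(1)$ sweeps. Choose $R$ and $m_1$ so that this is at most $\frac18$. Then $|\bar w|\le\frac14+o(1)$ throughout, as required.

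\emph{Step 2: a small error.} While $m\ge m_1/2$ and $|\bar w|\le\frac13$, we have $y\asymp\lambda^2$. By \eqref{eq:field}, each step then writes the true label with probability $1-o(1)$. For a bounded number of sweeps, the sampler thus stays within Hamming distance $o(N)$ of the process that always writes the true label. For that process, $1-m$ and $\bar w$ decay exponentially at rate one, up to $o(1)$. So for any fixed $\epsilon>0$, the number $k$ of wrong labels falls below $\epsilon N/2$ within $O(1)$ sweeps.

\emph{Step 3: no error.} Let $J^0$ be the coupling matrix at $(p_0,q_0)$, and put $\gamma_i=z_i(J^0z)_i$. Flipping $z_i$ multiplies the true likelihood by $e^{-2\gamma_i}$. Hence, as in \cite{AL},
\[
 \E\sum_ie^{-\gamma_i}=Ne^{-(N-1)I_T/2}.
\]
By \eqref{eq:A} and Markov's inequality, $\sum_ie^{-\gamma_i}\le e^{-c\lambda^2}$. In particular $\gamma_i\ge c\lambda^2$ for all $i$.

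If $k\le\epsilon N$, typical parameters have $\beta=\lambda(1+O(\epsilon))$ and $\alpha=O(\epsilon\lambda)$. Therefore
\[
 z_i(Jw)_i\ge(1-C\epsilon)\gamma_i-C\epsilon\lambda^2-C\lambda|(W(w-z))_i|.
\]
For small $\epsilon$, this is at least $\gamma_i/2$ for all but $Ck/(\epsilon\lambda)^2$ nodes. Each of these good nodes receives the wrong label with probability at most $e^{-\gamma_i}$. So a step writes a wrong label with probability $o((k+1)/N)$.

For $1\le k\le\epsilon N$, the ratio of the up and down probabilities of $k$ is thus $o(1)$. An excursion above $\epsilon N/2$ reaches $\epsilon N$ with probability at most $e^{-2N}$, so with probability $1-o(1)$ none does within $e^N$ sweeps. Until then, the next value of $k$ has conditional mean at most $(1-\frac1{2N})k+o(1/N)$. At any given time at least $3\log N$ sweeps after Step 2, we therefore have $k=0$ with probability $1-o(1)$.
\end{proof}

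\subsection{Exit probabilities}

We use the Dirichlet principle, as is standard in the theory of metastability \cite{BdH}. Let $B\subset D$ and $0<\eta\le\infty$. Kill the sampler with probability $\eta/(N+\eta)$ before each step made from $B$. Let $u(w)$ be the probability of leaving $D$ alive when starting from $w$. Then $u$ minimises
\begin{equation}\label{eq:energy}
 \cE(f)+\eta\,\pi[f^2;B]
\end{equation}
among functions equal to $1$ outside $D$. For $\eta=\infty$, this means that $f$ must vanish on $B$, and $\U u$ is the probability of leaving $D$ before visiting $B$. For finite $\eta$,
\begin{equation}\label{eq:kill}
 \mathrm P(\tau_D\le s)\le e^{\eta s}\,\U u .
\end{equation}

\begin{lemma}\label{lem:test}
Let $\phi:\mathbb R\to[0,1]$ be $C^1$ and equal to $1$ on $[1-\epsilon,\infty)$. Put $f=\phi(y)$ on $D$ and $f=1$ elsewhere.

(i) Suppose that $\phi$ is fixed and $\phi'$ has compact support, contained in $(0,1)$ for the ordered prior. Then $\cE(f)\le4\sigma^2\big(\int\phi'^2\zeta_T\,dx+o_P(1)\big)$.

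(ii) Under the flat prior, suppose that $\phi'$ is bounded and supported in $[-K,-K+1]$, where $K\ge20T$ and $1\ll K\ll\lambda$. Then $\cE(f)=o_P(\sigma^2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:form}, pairs with an endpoint in $F$ contribute at most $N\pi(F)$. A point of $D\setminus F$ with a neighbour outside $D$ has $y>\mu/4\ge1$, so such pairs contribute nothing. Inside $D$,
\[
 \partial_iy=\frac{2\lambda}{N-1}(Yw)_i=O(\sigma).
\]
On $D\setminus F$ we have $\omega=o(1)$, so typical parameters satisfy $x=y+o(1+|y|)$ near the support of $\phi'$.

In case (i), let $I\subset(-\infty,1)$ be a compact neighbourhood of that support. Then \eqref{eq:form} gives
\[
 \cE(f)\le4\sigma^2\int_I\int_{-1}^1\big(\phi'(x)^2+o(1)\big)\frac{\av{\|Yw\|^2}_\theta}N\,Z\,d\nu\,dx+o(\sigma^2).
\]
Apply Lemma \ref{lem:der} and \eqref{eq:conv}.

In case (ii), use $\|Yw\|^2\le CN$ on $D$ to get $\cE(f)\le C\sigma^2\int_{-2K}^{-K/2}\int_{-1}^1Z\,d\nu\,dx+o(\sigma^2)$. On this range \eqref{eq:annb} gives $\E Z\le Ce^{-|x|}$, and Lemma \ref{lem:data}(ii) finishes the proof.
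\end{proof}

Let $\nu_0$ be $\nu$ conditioned on $|\alpha|\le1/\lambda$, and put $\bar u(x)=\int\av u_\theta\,d\nu_0$. The initial law of the sampler is exactly the conditional law at $x=0$, so $\bar u(0)=\U u$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
 (\bar u(x_2)-\bar u(x_1))^2\le\int_{x_1}^{x_2}\!\!\int(\partial_x\av u_\theta)^2Z\,d\nu_0\,dx\cdot\int_{x_1}^{x_2}\!\!\int Z^{-1}\,d\nu_0\,dx .
\end{equation}

\subsection{Proof of Theorem \ref{thm:many}}

Here $\Lambda\to\infty$. Put $\cR(x_1,x_2)=\int_{x_1}^{x_2}\sqrt{1-x}\,e^{x/2}\,dx$, which is the limit of $\int_{x_1}^{x_2}\zeta_T^{-1}$. Fix $K\ge1$ and let $B=\{w\in D:y\le-K\}$. Take either $\eta=\infty$ or $\eta=\sigma^2e^{-\Lambda/7}$. Optimising Lemma \ref{lem:test}(i) over functions $\phi$ that vanish on $(-\infty,-K]$ gives
\begin{equation}\label{eq:cap}
 \cE(u)+\eta\,\pi[u^2;B]\le4\sigma^2\Big(\frac1{\cR(-K,1)}+o_P(1)\Big).
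\end{equation}
The right side is at most $C\sigma^2$, with $C$ independent of $K$.

\emph{The right endpoint.} Apply Lemma \ref{lem:hardy}(i) to $1-u$ at $x=1-\epsilon$. At this point $\int Z^{-1}d\nu_0\le1+o_P(1)$ by Lemma \ref{lem:fluct}. Cauchy--Schwarz then gives
\[
 \bar u(1-\epsilon)\ge1-C\sqrt\epsilon-o_P(1).
\]

\emph{The left endpoint.} Let $x\in[-\Lambda,-\Lambda+1]$ and $|\alpha|\le1/\lambda$. If $y>-K$, then \eqref{eq:lin} and $\log(1+a)\le a-a^2/4$ for small $a$ give
\[
 \log L_\theta(w)\le\sigma^{-2}(CK|x|-cx^2)\le0 .
\]
Thus $\av{1_{y>-K}}_\theta\le1/Z$. Also $\av{1_{D^c}}_\theta\le C\sigma^2$ by \eqref{eq:poin}. By \eqref{eq:tail} and Cauchy--Schwarz,
\[
 \int_{-\Lambda}^{-\Lambda+1}\bar u\,dx\le o_P(1)+\big(\pi[u^2;B]\,O_P(e^{-\Lambda/6})\big)^{1/2}=o_P(1),
\]
since \eqref{eq:cap} gives $\pi[u^2;B]\le Ce^{\Lambda/7}$. Now apply \eqref{eq:CS} between this interval and $-K$. With the first bound of Lemma \ref{lem:der} and \eqref{eq:tail}, we obtain
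\[
 \bar u(-K)=O_P(e^{-K/12})+o_P(1).
\]

\emph{The value at zero.} Apply \eqref{eq:CS} on $[-K,0]$ and on $[0,1-\epsilon]$. The sharp bound of Lemma \ref{lem:der}, together with \eqref{eq:form}, \eqref{eq:conv} and \eqref{eq:cap}, yields
\[
 \frac{(\U u-\bar u(-K))^2}{\cR(-K,0)}+\frac{(\bar u(1-\epsilon)-\U u)^2}{\cR(0,1)}\le\frac1{\cR(-K,1)}+o_P(1).
\]
For $a,b>0$, the strictly convex function $\xi\mapsto\xi^2/a+(1-\xi)^2/b$ has minimum $1/(a+b)$, attained at $a/(a+b)$. Moreover $\cR(-\infty,0)/\cR(-\infty,1)=p_\star$. Letting $\epsilon\to0$ and $K\to\infty$, we conclude that for both choices of $\eta$,
\begin{equation}\label{eq:lim}
 \lim_{K\to\infty}\limsup_{N\to\infty}\E|\U u-p_\star|=0 .
\end{equation}

\emph{Conclusion.} First take $\eta=\infty$ and $s_1=\min\{s/2,N^2\}$. For fixed $K$, Lemma \ref{lem:exit} gives $\mathrm P(\tau_\Omega>s_1)\to0$. Hence $\mathrm P(\tau_D\le s_1)\ge\U u-o(1)$. By Lemma \ref{lem:finish} and \eqref{eq:lim}, $\Rec(s)\ge p_\star-o_P(1)$.

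Next take $\eta=\sigma^2e^{-\Lambda/7}$. If the constant $c$ in the theorem is small, then $sI_T\le e^{\Lambda/8}$, so $\eta s\to0$. By \eqref{eq:kill} and \eqref{eq:lim},
\[
 \Lost(s)\ge\mathrm P(\tau_D>s)\ge1-p_\star-o_P(1).
\]
Since $\Rec(s)+\Lost(s)\le1$, both limits follow.\qed

\subsection{Proof of Theorem \ref{thm:few}}

Take $K=20T+K'$, where $K'\to\infty$ slowly. Then $\Gamma\le\exp(C(T+K'^2))$. We can therefore arrange that $K\ll\lambda$, $\Gamma\le N^{O(1)}$ and $\Gamma\sigma^{-2}\log N\ll s$.

Let $B=\{w\in D:y\le-K\}$ and $\eta=\infty$. Lemma \ref{lem:test}(ii) gives $\cE(u)=o_P(\sigma^2)$. Lemma \ref{lem:hardy}(i), applied to $1-u$ at $x=0$, then gives $\U u\to1$. So $\tau_D=\tau_\Omega$ with probability $1-o_P(1)$. By Lemma \ref{lem:exit}, there is a polynomially bounded $s_1\le s/2$ with $\mathrm P(\tau_\Omega\le s_1)\to1$. Lemma \ref{lem:finish} completes the proof.\qed

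\subsection{Proof of Theorem \ref{thm:ordered}}

For the ordered prior, $\Omega=D$ and $\Gamma=O(1)$. Part (i) thus follows from Lemmas \ref{lem:exit} and \ref{lem:finish}.

For (ii), let $B=\{w\in D:y\le\frac12\}$ and choose $\sigma^2\ll\eta\ll1/s$. Apply Lemma \ref{lem:test}(i) with $\phi$ rising from $0$ to $1$ on $[\frac12,\frac34]$. This bounds the minimum of \eqref{eq:energy} by $C\sigma^2$, so $\pi[u^2;B]\to0$.

For $0\le x\le\frac12$, Lemma \ref{lem:der} and \eqref{eq:poin} give
\[
 |\av y_\theta|=\frac\lambda{N-1}|\av{g^\top Yw}_\theta|\le Cx,\qquad\Var y\le C\sigma^2 .
\]
Hence $\av{1_B}_\theta\to1$ uniformly on an interval $0\le x\le c$. With \eqref{eq:conv} it follows that $\int_0^c\bar u\,dx\to0$. By \eqref{eq:CS}, we also have $|\bar u(x)-\bar u(0)|\le C\sqrt x+o_P(1)$ on this interval. Thus $\U u=\bar u(0)\to0$, and \eqref{eq:kill} gives $\mathrm P(\tau_D\le s)\to0$.\qed

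\end{document}
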